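\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\fc}{f^{\mathrm{curr}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Certifying Low Performative Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Performative power is the largest change that a firm can cause in a population of participants. Every intervention bounds it from below. An upper bound has to cover exponentially many personalized actions that were never tried, in a market whose participants affect one another. We determine when an experiment provides such a bound. Suppose that whenever a change in one participant's treatment moves her by $d$, it moves everyone else by at most $\omega(d)$ in total, for a concave function $\omega$. The market is otherwise unknown. We prove that a small average absolute direct effect $\beta$ in an A/B test implies small power, uniformly in the population size, if and only if $\int_0^1 dy/\omega(y)=\infty$. For every $\omega$ we find the largest possible power up to a factor of two. When spillovers are at most $K$ times direct effects, there is a transition at $K=1$. For $K\le1$, which includes attention and matching markets, power is at most $(2^{K+1}-1)\beta$, and this constant is optimal. For $K>1$ the optimal order is $\beta^{1/K}$. In the worst case, exponentially many adaptive experiments improve on the single test by at most a factor of four. We extend the bounds to continuous, fully personalized scores and determine the sample complexity of an audit.
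\end{abstract}

\section{Introduction}

A regulator who investigates a digital platform rarely has a reliable model of its market. \citet{HJM22} proposed performative power as a way to proceed without one. It measures how far the firm can move its participants by changing its algorithm. Since it is a causal quantity, one may hope to read it off from data.

So far this hope has been realized in one direction. Power is a supremum over actions, so the effect of any one action is a lower bound. The theoretical consequences of the notion, however, run in the other direction. If power is \emph{low}, a firm gains little from steering, and an economy of such firms behaves almost like a static one \citep[Section~3]{HJM22}. Applying these results requires an upper bound. So does clearing a firm, verifying that a remedy worked, or showing that one platform has less power than another.

The obstacle is the combination of personalization and interference. With two possible treatments for each of $n$ participants, the firm has $2^n$ actions. Creators compete for attention, buyers compete for inventory, and viewers imitate one another, so the effects of these treatments do not add up. An experiment tries a random action. It is not clear why its result should constrain a carefully targeted one.

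\subsection{Our contribution}

We describe a market only through its \emph{spillover modulus} $\omega$, which bounds the total effect of one participant's treatment on everyone else in terms of its effect on that participant. We assume no network, exposure mapping, equilibrium concept, or functional form. Let $\beta$ be the average absolute direct effect in a balanced A/B test, and put
\begin{equation}\label{eq:Phi}
\Phi(\beta):=\max_{x\ge\beta}\;\omega(x)\exp\Big(-\int_\beta^x\frac{dy}{\omega(y)}\Big).
\end{equation}
Our main result is that the largest performative power compatible with $\omega$ and $\beta$ in large markets lies between $\beta+\Phi(\beta)$ and $\beta+2\Phi(\beta)$. The upper bound holds for every population size. We highlight three findings.

\begin{itemize}
\item Low power can be certified exactly when $\omega$ satisfies \emph{Osgood's condition} $\int_0^1dy/\omega(y)=\infty$. A uniform bound on the size of spillovers is not enough.
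\item If spillovers do not exceed direct effects, then $\beta/2\le\PP\le3\beta$. One A/B test thus measures performative power $\PP$ up to a factor of six. This covers every random utility model of competition for attention, as well as maximum-weight matching. If spillovers can be $K>1$ times larger, the best bound has order $\beta^{1/K}$.
\item More elaborate experiments do not help in the worst case. An auditor who adaptively deploys $e^{cn}$ actions and sees all outcomes without noise gains at most a factor of four.
\end{itemize}

We then treat the action set of the discrete display design of \citet{HJM22}, in which the firm perturbs the score of every item for every viewer. Under a substitution condition we obtain two-sided bounds that allow interference between viewers and do not depend on the number of items. Finally, we give finite-sample confidence intervals, and show that distinguishing zero power from power $\eps$ takes on the order of $\eps^{-2K}$ observations for $K\ge1$.

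\subsection{Related work}

Performative power builds on performative prediction \citep{PZMH20}; see \citet{HM23} for a survey. \citet{HJM22} bound it from below by the causal effect of position, assuming no interference, and from above inside a specified model of strategic classification. \citet{MCH24} obtain lower bounds from a field experiment on online search, and \citet{CHM23} identify the steerability of consumption from observational data. We know of no earlier experimental upper bound on performative power under unknown interference.

In causal inference, \citet{SAH21} show that standard estimators converge to an average direct effect under unknown but limited interference. Our results say what this estimand implies about all other assignments. \citet{Choi24} bounds the number of affected units from below with no assumption on interference, and gives examples suggesting that upper bounds are not identifiable. Much other work concerns the single contrast between treating everyone and treating no one, under additive interference \citep{YABC22}, in inventory models \citep{JLMW24}, or under bounds on the magnitude of interference \citep{DL26}. \citet{Leung24} uses the dominance of direct effects over spillovers to rule out sign reversals. When $\omega(0)=0$, our condition is a quantitative form of non-bossiness \citep{SS81}.

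The closest techniques concern real functions on the Boolean cube. \citet{FMV11} show that a random set achieves a quarter of the maximum of a nonnegative submodular function. \citet{FKV14} prove an analogous statement for self-bounding functions by adding noise to a maximizer. We also add noise to a maximizer, and we hide our hard instances behind a flat band as \citet{FMV11} do. In our setting the objective need not be self-bounding, and for $K>1$ its maximum can exceed its mean by an arbitrary factor. We differentiate along the noise path with the Margulis--Russo formula \citep{OD14}, which \citet{HLW22} relate to direct and indirect effects. The integral condition is the uniqueness criterion of \citet{Osgood} for differential equations.

\section{Performative power under interference}

Let $\cU$ be a set of $n$ participants. The firm gives each $u\in\cU$ a treatment from a set $\cF_u$, so that an action is a vector $f\in\cF=\prod_u\cF_u$. We write $(a,f_{-u})$ for $f$ with coordinate $u$ replaced by $a$. A \emph{market} specifies the potential outcome $z_u(f)$ of each participant under each action, as a point in a space with a pseudometric $\dist$. If $\fc$ is the current action, the performative power of \citet{HJM22} is
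\[
\PP=\sup_{f\in\cF}D(\fc,f),\qquad\text{where}\quad D(f,g):=\frac1n\sum_{u\in\cU}\dist\big(z_u(f),z_u(g)\big).
\]
Random potential outcomes are included, since expected distance is a pseudometric on random variables. An upper bound on $\PP$ also applies to a firm that can only use some of the actions in $\cF$.

\begin{definition}[Spillover modulus]\label{def:modulus}
A \emph{modulus} is a bounded, continuous, concave, nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. A market \emph{has modulus} $\omega$ if for every participant $v$ and all actions $f,g$ that differ only in coordinate $v$,
\begin{equation}\label{eq:modulus}
\sum_{u\ne v}\dist\big(z_u(f),z_u(g)\big)\le\omega\big(\dist(z_v(f),z_v(g))\big).
\end{equation}
It \emph{has multiplier} $K>0$ if this holds for $\omega(d)=K\min(d,1)$.
\end{definition}

When distances are at most one, multiplier $K$ says that the total spillover is at most $K$ times the direct effect. Every participant may affect every other, with signs and magnitudes that depend on the whole action.

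\subsection{Running example: Boosting creators and sellers}

Suppose that a platform gives each participant a boost $f_u\in[0,1]$, and that outcomes lie in $[0,1]$ with the usual distance. We call such a market \emph{monotone} if $z_u(f)$ is nondecreasing in $f_u$ for every $u$. This says nothing about the sign of spillovers.

\paragraph{Attention.} Participants are creators and $z_u$ is a rescaled audience. Creators are \emph{substitutes} if raising $f_v$ does not increase $z_u$ for any $u\ne v$ and does not decrease $\sum_uz_u$. This holds if each viewer picks the creator with the largest sum of utility and boost, or else an outside option, with ties broken in a fixed order. The joint distribution of utilities is arbitrary.

\paragraph{Matching.} Participants, such as buyers and sellers, are the vertices of a graph whose edge weights have an arbitrary joint density. The platform selects the matching that maximizes total edge weight plus the boosts of the matched participants. The outcome $z_u$ is the probability that $u$ is matched. Here spillovers of both signs occur.

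\begin{proposition}\label{prop:examples}
Markets with substitutes and matching markets are monotone and have multiplier~$1$.
\end{proposition}

Larger multipliers describe amplification. Suppose that outcomes are discrete choices, and that a treatment affects others only if it changes the recipient's choice. If such a change sets off at most $K$ further changes in expectation, the market has multiplier $K$.

\section{Randomizing versus steering}\label{sec:main}

In this section the sets $\cF_u$ are finite. An \emph{experiment with overlap} $\eta\in(0,\frac12]$ deploys a random action $T$ with independent coordinates, where $\Pr[T_u=a]\ge\eta$ for all $u$ and $a\in\cF_u$. Its \emph{direct effect} is
\[
\beta:=\frac1n\sum_{u\in\cU}\E\max_{a,a'\in\cF_u}\dist\big(z_u(a,T_{-u}),z_u(a',T_{-u})\big).
\]
The \emph{A/B test} is the case $\cF_u=\{0,1\}$ and $\eta=\frac12$. For real outcomes that are nondecreasing in one's own treatment, its direct effect is the usual contrast between treatment and control:
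\begin{equation}\label{eq:beta}
\beta=\frac1n\sum_{u\in\cU}\big(\E[z_u(T)\mid T_u=1]-\E[z_u(T)\mid T_u=0]\big).
\end{equation}
The maximum in the definition of $\beta$ is at most $\sum_a\dist(z_u(a,T_{-u}),z_u(\fc))$ by the triangle inequality. Hence every market satisfies the elementary bound
\begin{equation}\label{eq:easy}
\eta\beta\le\E\,D(\fc,T)\le\PP.
\end{equation}
Our subject is the converse.

\subsection{One experiment bounds the effect of every action}

Define $\Phi$ by \eqref{eq:Phi} on $(0,\infty)$ and let $\Phi(0):=\lim_{b\downarrow0}\Phi(b)$.

\begin{theorem}\label{thm:upper}
In a market with modulus $\omega$, every experiment with overlap $\eta$ satisfies
\[
\PP\le\beta+2\Big(\frac1\eta-1\Big)\Phi(\beta).
\]
If the market has multiplier $K\le1$, then also $\PP\le(2\eta^{-K}-1)\beta$.
\end{theorem}

For the A/B test the bounds read $\beta+2\Phi(\beta)$ and $(2^{K+1}-1)\beta$. Table~\ref{tab:phi} evaluates $\Phi$ in several cases. With multiplier $1$, the theorem and \eqref{eq:easy} show that assigning treatments by coin flips achieves, on average, a sixth of the effect of the best steering strategy.

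The theorem also makes the theory of learning and steering usable. \citet[Proposition~1]{HJM22} show that for a loss that is $L_z$-Lipschitz in the data, the performative risk of supervised learning exceeds the optimum by at most $4L_z\PP$. Suppose that the firm's predictors act by choosing one of two treatments for each participant, and that the multiplier is $1$. Then its gain from steering is at most $12L_z\beta$.

\begin{table}[t]
\centering
\begin{tabular}{llc}
\toprule
$\omega(d)$ for $d\le1$ & $\Phi(\beta)$ for $0<\beta\le\frac14$ & Low power certifiable\\
\midrule
$Kd$ with $K\le1$ & $K\beta$ & yes\\
$Kd$ with $K>1$ & $K\beta^{1/K}$ & yes\\
$d\log(e/d)$ & $4/(e\log(e/\beta))$ & yes\\
$\sqrt d$ & $e^{2\sqrt\beta}/(2e)$ & no\\
a constant $\Gamma$ & $\Gamma$ & no\\
\bottomrule
\end{tabular}
\caption{The function $\Phi$ for five moduli, each constant on $[1,\infty)$.}
\label{tab:phi}
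\end{table}

\paragraph{Idea of the proof.} Fix a target action and let each participant deviate from it with probability $q$. This path connects the target to the experiment. Spillovers along the path do two things. They move the population, and they change the direct effect $b(q)$, which determines how large further spillovers may be. Changing the outcomes of the deviators is cheap, because they make up only a $q$ fraction of the population. As a result, $b$ can grow at rate $\omega(b)$ in the time variable $\log(1/q)$. It can reach a level $x$ when $q$ is of order $\exp(-\int_\beta^x dy/\omega(y))$, after which the population can move at speed $\omega(x)$ for the rest of the path. The product of these two quantities is the expression in \eqref{eq:Phi}. A potential function argument shows that no market does substantially better.

\subsection{No audit does much better}

Let $\cF_u=\{0,1\}$. The \emph{reference market} $z_u(f)=\frac12+\beta(f_u-\frac12)$ has no interference, and both its direct effect and its power equal $\beta$. An \emph{audit} deploys a sequence of actions, chosen adaptively and possibly at random. It observes all outcomes of each action and then reports a number $\widehat\PP$. It is \emph{valid} at level $\alpha$ if $\Pr[\widehat\PP\ge\PP]\ge1-\alpha$ in every market with modulus $\omega$.

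\begin{theorem}\label{thm:lower}
Fix a modulus $\omega$, $\beta\in(0,1]$ and $\eps>0$. Let $\Pi=\beta+\Phi(\beta)$. In the case of a multiplier $K\le1$ with $\beta\le2^{-K}$, we may instead take $\Pi=(2^{K+1}-1)\beta$. There is $c>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(a)] Some market with modulus $\omega$ has $\PP\ge\Pi-\eps$, while the direct effect of its A/B test is within $\eps$ of $\beta$. Its outcomes are real and increasing in one's own treatment, and they agree with the reference market on all but an $e^{-cn}$ fraction of the actions.
\item[(b)] On the reference market, every valid audit with at most $e^{cn}$ deployments reports $\widehat\PP\ge\Pi/2-\eps$ with probability at least $1-\alpha-\eps$.
\end{enumerate}
\end{theorem}

Part (a) shows that the bound for the A/B test is tight up to a factor of two for every modulus, and that the constant $2^{K+1}-1$ is exact. Part (b) shows that on the reference market no audit of subexponential length improves the bound by more than a factor of four. Together, the two theorems characterize when experiments can rule out power.

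\begin{corollary}\label{cor:osgood}
For a modulus $\omega$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\int_0^1dy/\omega(y)=\infty$.
\item[(ii)] For every $\eps>0$ there is $\beta_0>0$ such that every market with modulus $\omega$, of any size, whose A/B test has direct effect at most $\beta_0$, satisfies $\PP\le\eps$.
\end{enumerate}
\end{corollary}

When (i) fails, $\Phi(0)$ is positive. By Theorem~\ref{thm:lower}(b), no subexponential audit of a large reference market then certifies power below $\Phi(0)/2$, however small its true power $\beta>0$ is.

\section{Perturbing scores}\label{sec:scores}

Platforms usually act through continuous scores, and no experiment has positive overlap on a continuum. We show that it suffices to randomize between the extremes.

\subsection{One score per participant}

Return to the running example, with $\cF_u=[0,1]$ and outcomes in $[0,1]$. Let $T$ be uniform on $\{0,1\}^n$ and define $\beta$ by \eqref{eq:beta}. We state the result for $K\ge1$, since a market with a smaller multiplier also has multiplier $1$.

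\begin{theorem}\label{thm:scores}
In a monotone market with multiplier $K\ge1$,
\[
\beta/2\le\PP\le\sup_{f,g\in\cF}D(f,g)\le\beta+2K\beta^{1/K}.
\]
In particular, $\beta/2\le\PP\le3\beta$ in every market with substitutes and in every matching market.
\end{theorem}

\subsection{Fully personalized scores}

In the discrete display design, the participants are viewers, and the firm may shift the score of each of $C$ items for each viewer by at most a fixed amount. After rescaling, $\cF_u=[0,1]^C$. The outcome $z_u\in[0,1]^C$ records the consumption of each item, and $\dist$ is the $\ell_1$-distance.

\begin{assumption}[Substitution across items]\label{ass:sub}
Raising the score $f_u[i]$, with all other scores fixed, does not increase $z_u[j]$ for any $j\ne i$ and does not decrease $\sum_jz_u[j]$.
\end{assumption}

This holds if each viewer follows an additive random utility model, given the scores of the other viewers. It can fail for clicks on a ranked list, where an irrelevant item may displace a relevant one. In that case Theorem~\ref{thm:upper} still applies to any finite menu of displays.

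Let the scores $T_u[i]$ be independent and uniform on $\{0,1\}$, and add up the contrasts over items:
\[
\beta:=\frac1n\sum_{u\in\cU}\sum_{i=1}^C\big(\E[z_u(T)[i]\mid T_u[i]=1]-\E[z_u(T)[i]\mid T_u[i]=0]\big).
\]

\begin{theorem}\label{thm:personal}
If Assumption~\ref{ass:sub} holds and the market has modulus $\omega$, then for all $n$ and $C$,
\[
\beta/2\le\PP\le6\beta+34\,\Phi(3\beta).
\]
\end{theorem}

\paragraph{Collusion.} The index $i$ may also stand for one of $C$ competing firms, with $f_u[i]$ the quality of its offer to $u$. Then $\PP$ is the power of a cartel of all firms, and $\beta$ is the sum of the effects that the firms see in their own A/B tests, run independently at the same time. With multiplier $1$, this sum determines the power of the cartel up to a universal factor, whatever the number of firms.

\section{Auditing with finite samples}

Consider the setting of Theorem~\ref{thm:scores}. Suppose that each deployment of an action $f$ returns fresh, independent observations $Y_u\in[0,1]$ with means $z_u(f)$. Run $N\ge1$ independent A/B tests, and let $\widehat\beta$ be the average over these tests of $\frac2n\sum_u(2T_u-1)(Y_u-\frac12)$.

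\begin{theorem}\label{thm:samples}
Consider monotone markets with multiplier $K\ge1$.
\begin{enumerate}
\item[(a)] Let $\Delta=2K\sqrt{\log(2/\alpha)/(nN)}$. With probability at least $1-\alpha$,
\[
\tfrac12(\widehat\beta-\Delta)\le\PP\le3K(\widehat\beta+\Delta)_+^{1/K}.
\]
If $nN\ge34K^2(3K/\eps)^{2K}$, the tests distinguish $\PP=0$ from $\PP\ge\eps$ with error probability at most $\frac14$.
\item[(b)] Let $\eps\le\frac1{32}$ and $n\ge K^2/(8\eps)$. Any adaptive procedure that achieves this from $N$ deployments with Bernoulli observations has $nN\ge2(K/(64\eps))^{2K}$ or $N\ge e^{n/8}/8$.
\end{enumerate}
\end{theorem}

For fixed $K$ and small $\eps$, the second alternative in (b) implies the first. The number of observations required is therefore of order $\eps^{-2K}$. On a platform with that many participants, a single test suffices.

\section{Discussion}

Performative power was designed to be measurable with little knowledge of the market. Our results make precise how much knowledge of spillovers an upper bound needs. The investigator need not know who affects whom. She does need to know that a treatment with little effect on its recipient has little effect on others, at a rate that satisfies Osgood's condition.

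This knowledge has to come from outside the experiment, since the markets in Theorem~\ref{thm:lower} look free of interference to an auditor. It can come from the allocation mechanism, as in Proposition~\ref{prop:examples}. Otherwise $K$ is a sensitivity parameter, and an investigator can report how strong amplification would have to be for power to exceed a given threshold.

Three further limitations remain. We require randomization across the whole population, so local estimates from discontinuities are not covered. Identifying $\beta$ with a difference in means requires direct effects of known sign. Finally, each bound concerns a specified set of treatments, and choosing that set remains a substantive part of any investigation.

\appendix

\section{Proofs}

\subsection{Auxiliary results}

We use three lemmas. The first collects properties of $\Phi$, the second drives the upper bounds, and the third constructs the hard instances. The maximum in \eqref{eq:Phi} is attained, because $\omega$ is bounded and so the expression tends to zero as $x\to\infty$.

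\begin{lemma}\label{lem:phi}
The function $\Phi$ is nondecreasing and continuous, and $\Phi\ge\omega$. If $b$ is a positive $C^1$ function on a compact interval, then $\Phi\circ b$ is Lipschitz and
\[
|(\Phi\circ b)'|\le\frac{\Phi(b)}{\omega(b)}\,|b'|\quad\text{almost everywhere.}
\]
Moreover, $\Phi(0)=0$ if and only if $\int_0^1dy/\omega(y)=\infty$.
\end{lemma}

\begin{proof}
Taking $x=\beta$ in \eqref{eq:Phi} gives $\Phi\ge\omega$. Let $0<s<t$. In the maximum defining $\Phi(s)$, the terms with $x\le t$ are at most $\omega(t)$, and those with $x\ge t$ equal the corresponding terms for $\Phi(t)$ times $\exp(-\int_s^t dy/\omega(y))$. Hence
\[
0\le\log\Phi(t)-\log\Phi(s)\le\int_s^t\frac{dy}{\omega(y)}.
\]
Since $\omega$ is continuous and positive on $(0,\infty)$, this gives all claims but the last.

Let $I=\int_0^1dy/\omega(y)$. If $I<\infty$, then $\Phi(0)\ge\omega(1)e^{-I}>0$. If $I=\infty$, then $\omega(0)=0$, and
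\[
\Phi(s)\le\max\Big\{\omega(t),\ (\sup\omega)\exp\Big(-\int_s^t\frac{dy}{\omega(y)}\Big)\Big\}.
\]
Letting $s\to0$ and then $t\to0$ gives $\Phi(0)=0$.
\end{proof}

\paragraph{The noise path.} Fix an action $f$ and independent, finitely supported random treatments $R_u\in\cF_u$. For $\xi\in\{0,1\}^n$, let $S$ be the action with $S_u=f_u$ if $\xi_u=0$ and $S_u=R_u$ if $\xi_u=1$. Write $\E_q$ for expectation over $R$ and over independent $\xi_u\sim\mathrm{Bernoulli}(q)$. Put
\[
x_u=z_u(f_u,S_{-u}),\qquad y_u=z_u(R_u,S_{-u}).
\]
Neither depends on $\xi_u$. For an outcome $w$ that depends on $\xi$, let $\partial_vw$ be the distance between its values at $\xi_v=1$ and at $\xi_v=0$. Define the following polynomials in $q$:
\begin{align*}
h(q)&=\frac1n\sum_u\E_q\,\dist(z_u(f),x_u), & A(q)&=\frac1n\sum_u\sum_{v\ne u}\E_q\,\partial_vx_u,\\
b(q)&=\frac1n\sum_u\E_q\,\dist(x_u,y_u), & B(q)&=\frac1n\sum_u\sum_{v\ne u}\E_q\,\partial_vy_u.
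\end{align*}
Throughout the appendix, $\phi(q):=q/(1-q)$.

\begin{lemma}\label{lem:path}
In a market with modulus $\omega$, for all $q\in[0,1]$,
\begin{equation}\label{eq:budget}
|h'|\le A,\qquad|b'|\le A+B,\qquad(1-q)A+qB\le\omega(b).
\end{equation}
Consequently $h(p)\le\phi(p)\,\Phi(b(p))$ for all $p\in[0,1)$. If the market has multiplier $K\le1$, then $h(p)\le((1-p)^{-K}-1)\,b(p)$.
\end{lemma}

\begin{proof}
For a real function $w$ of $(\xi,R)$, differentiating the product measure gives the Margulis--Russo formula
\begin{equation}\label{eq:russo}
\frac d{dq}\E_qw=\sum_v\E_q\big[w|_{\xi_v=1}-w|_{\xi_v=0}\big].
\end{equation}
By the triangle inequality, flipping $\xi_v$ for $v\ne u$ changes $\dist(z_u(f),x_u)$ by at most $\partial_vx_u$, and changes $\dist(x_u,y_u)$ by at most $\partial_vx_u+\partial_vy_u$. Flipping $\xi_u$ changes neither. This proves the first two inequalities.

For $u\ne v$, the quantity $\partial_v[z_u(S)]$ equals $\partial_vx_u$ if $\xi_u=0$ and $\partial_vy_u$ if $\xi_u=1$, and both are independent of $\xi_u$. Also $\partial_v[z_v(S)]=\dist(x_v,y_v)$. By \eqref{eq:modulus} and Jensen's inequality,
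\[
(1-q)A+qB=\frac1n\sum_v\E_q\sum_{u\ne v}\partial_v[z_u(S)]\le\frac1n\sum_v\E_q\,\omega\big(\dist(x_v,y_v)\big)\le\omega(b).
\]

Now fix $\eps>0$. Let $\Psi=\Phi(b+\eps)$ and $\rho=\Psi/\omega(b+\eps)$, so that $\rho\ge1$. Note that $1+\phi=(1-q)\phi'$ and $\phi\le q\phi'$. By Lemma~\ref{lem:phi} and \eqref{eq:budget}, almost everywhere on $[0,p]$,
\begin{align*}
(\phi\Psi-h)'&\ge\phi'\Psi-\phi\rho(A+B)-A\\
&\ge\phi'\Psi-\rho\big[(1+\phi)A+\phi B\big]\\
&\ge\phi'\Psi-\rho\phi'\big[(1-q)A+qB\big]\\
&\ge\phi'\big(\Psi-\rho\,\omega(b+\eps)\big)=0.
\end{align*}
The function $\phi\Psi-h$ is Lipschitz and vanishes at $0$, so it is nonnegative at $p$. Let $\eps\to0$.

For a multiplier $K\le1$, put $\psi=(1-q)^{-K}-1$ and $\lambda=(1-q)^{-K-1}$. Then $\psi'=K\lambda$, $1+\psi=(1-q)\lambda$, and $\psi\le\phi\le q\lambda$. Therefore
\[
(\psi b-h)'\ge K\lambda b-(1+\psi)A-\psi B\ge\lambda\big(Kb-\omega(b)\big)\ge0,
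\]
and $\psi b-h$ vanishes at $0$.
\end{proof}

\paragraph{Planted markets.} Fix $\beta>0$ and $\tau\in(0,\frac12)$. A \emph{profile} is a pair of nonincreasing Lipschitz functions $X,G$ on $[0,\infty)$ with $X=\beta/2$ and $G=\beta$ on $[\frac12-\tau,\infty)$. Let $W=X-G$. For $g\in\{0,1\}^n$ we define a market $z^g$. Given $f\in\{0,1\}^n$, let $t$ be whichever of $g$ and $\one-g$ is closer to $f$ in Hamming distance, let $qn$ be that distance, and set
\[
z^g_u(f)=\frac12+(2t_u-1)\cdot\begin{cases}X(q)&\text{if }f_u=t_u,\\ W(q)&\text{if }f_u\ne t_u.\end{cases}
\]
Call $f$ \emph{flat} if $q\ge\frac12-\tau$. On flat actions $z^g$ equals the reference market, so ties in the choice of $t$ do not matter. By Hoeffding's inequality, if one of $f,g$ is fixed and the other is uniformly random, then
\begin{equation}\label{eq:flat}
\Pr[f\text{ is not flat}]\le2e^{-2\tau^2n}.
\end{equation}

\begin{lemma}\label{lem:plant}
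Suppose that $n\ge1/\tau$ and that for almost all $q\in[0,\frac12]$,
\begin{equation}\label{eq:profile}
(1-q)|X'(q)|+q|W'(q)|\le\omega\big(G(q+1/n)\big).
\end{equation}
Then $z^g$ has modulus $\omega$, and its outcomes increase in one's own treatment. Its power is at least $X(0)$, and at least $2X(0)$ if $g=\fc$. For uniformly random $g$, the transcripts of any adaptive procedure with $N$ deployments on $z^g$ and on the reference market are within total variation distance $2Ne^{-2\tau^2n}$. This holds for exact observations, and for Bernoulli observations if the outcomes lie in $[0,1]$.
\end{lemma}

\begin{proof}
Consider two actions that differ only at $v$. If both are flat, the direct effect is $\beta$ and there is no spillover. Otherwise, since $n\ge1/\tau$, they have the same $t$ and lie at distances $j$ and $j+1$ from it. Whatever the value of $t_v$, changing $f_v$ from $0$ to $1$ increases $z^g_v$ by
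\[
X\big(\tfrac jn\big)-W\big(\tfrac{j+1}n\big)\ge G\big(\tfrac{j+1}n\big)>0.
\]
Among the other participants, $n-1-j$ agree with $t$ and $j$ disagree. The total spillover is thus at most
\[
\int_{j/n}^{(j+1)/n}\big[(n-1-j)|X'|+j|W'|\big]dq\le n\int_{j/n}^{(j+1)/n}\big[(1-q)|X'|+q|W'|\big]dq\le\omega\big(G\big(\tfrac{j+1}n\big)\big).
\]
This proves \eqref{eq:modulus}. The claims on power follow from $D(g,\one-g)=2X(0)$ and the triangle inequality.

Finally, run the procedure on both markets with the same internal randomness and the same randomness for the observations. Its actions on the reference market are independent of $g$. By \eqref{eq:flat}, they are all flat except with probability at most $2Ne^{-2\tau^2n}$. If they are all flat, the two runs coincide.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}

Raise the boost of $v$. With substitutes, every other participant weakly loses and the total does not fall. The sum of the losses is therefore at most the gain of $v$, which is consequently nonnegative.

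In a matching market, let $M$ and $M'$ be the optimal matchings before and after. They are almost surely unique. Let $Q$ be a component of $M\triangle M'$, and suppose that $Q$ is not a path with endpoint $v$. Switching along $Q$ then does not affect whether $v$ is matched. So the change in the old objective from $M$ to $M\triangle Q$ is the negative of the change in the new objective from $M'$ to $M'\triangle Q$. By uniqueness both changes are negative, a contradiction.

Hence, if $M\ne M'$, their symmetric difference is a single path with endpoint $v$, and exactly one other participant changes status. Adding the two optimality inequalities shows that $v$ is matched in $M'$ and not in $M$. Thus $z_v$ increases by $\Pr[M\ne M']$, and the total spillover is at most the same amount.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $f\in\cF$ and let $\pi_u$ be the law of $T_u$. Let $R_u$ have law $(\pi_u-\eta\delta_{f_u})/(1-\eta)$, and let $p=1-\eta$. At $q=p$ the action $S$ has the law of $T$. Since $R_u$ is independent of $S_{-u}$, we have $b(p)\le\beta$. Lemma~\ref{lem:path} gives
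\[
H(f):=\frac1n\sum_u\E\,\dist\big(z_u(f),z_u(f_u,T_{-u})\big)=h(p)\le\Big(\frac1\eta-1\Big)\Phi(\beta).
\]
For a multiplier $K\le1$ it gives $H(f)\le(\eta^{-K}-1)\beta$. For any $f,g\in\cF$, apply the triangle inequality along the points $z_u(f)$, $z_u(f_u,T_{-u})$, $z_u(g_u,T_{-u})$, $z_u(g)$. Averaging over $u$ and $T$ yields $D(f,g)\le H(f)+\beta+H(g)$, which proves both bounds.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $q_1=\frac12-\tau$. We first construct profiles that satisfy
\begin{equation}\label{eq:unshifted}
(1-q)|X'|+q|W'|\le\omega(G)\quad\text{almost everywhere on }[0,\tfrac12].
\end{equation}
For a general modulus, let $x$ attain the maximum in \eqref{eq:Phi} and put $q_0=q_1\exp(-\int_\beta^xdy/\omega(y))$. Let $G=x$ on $[0,q_0]$, and define $G$ on $[q_0,q_1]$ by
\[
\int_\beta^{G(q)}\frac{dy}{\omega(y)}=\log\frac{q_1}q.
\]
Let $X(q)=\beta/2+\omega(x)(q_0-q)_+$. On $(q_0,q_1)$ we have $X'=0$ and $q|W'|=\omega(G)$. On $(0,q_0)$ we have $X'=W'=-\omega(x)$. So \eqref{eq:unshifted} holds, and $2X(0)=\beta+2q_1\Phi(\beta)$.

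For a multiplier $K\le1$ with $\beta\le2^{-K}$, take instead $G(q)=\beta((1-q)/(1-q_1))^K$ on $[0,q_1]$ and $X=G-\beta/2$. Then $G\le1$, $W$ is constant, and $(1-q)|X'|=KG=\omega(G)$ on $(0,q_1)$. Here $2X(0)=(2(1-q_1)^{-K}-1)\beta$. In both cases $2X(0)\to\Pi$ as $\tau\to0$.

For $\theta\in(0,1)$, pass to the profile $X_\theta=(1-\theta)X+\theta\beta/2$, $G_\theta=(1-\theta)G+\theta\beta$. By concavity of $\omega$,
\[
(1-q)|X_\theta'|+q|W_\theta'|\le(1-\theta)\omega(G)\le\omega(G_\theta)-\theta\omega(\beta).
\]
Since $\omega\circ G_\theta$ is uniformly continuous and $\omega(\beta)>0$, this profile satisfies \eqref{eq:profile} for all large $n$. Fix $\tau$ and $\theta$ so small that $2X_\theta(0)\ge\Pi-\eps$, and set $c=\tau^2$.

For (a), take $g=\fc$ in Lemma~\ref{lem:plant} and use \eqref{eq:flat}. The individual direct effects are bounded independently of $n$, and each equals $\beta$ except with probability at most $4e^{-2\tau^2n}$. So the direct effect of the A/B test tends to $\beta$.

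For (b), take $g$ uniformly random. On $z^g$, a valid audit reports at least $X_\theta(0)\ge\Pi/2-\eps$ with probability at least $1-\alpha$. By Lemma~\ref{lem:plant}, it does so on the reference market with probability at least $1-\alpha-2e^{-\tau^2n}$.\qed

\subsection{Proof of Corollary~\ref{cor:osgood}}

If (i) holds, then $\Phi(0)=0$ by Lemma~\ref{lem:phi}, and Theorem~\ref{thm:upper} gives (ii). If (i) fails, then $\Phi(0)>0$. For every $\beta\in(0,1]$, Theorem~\ref{thm:lower}(a) with $\eps=\beta$ gives a market with direct effect at most $2\beta$ and power at least $\Phi(0)$. So (ii) fails.\qed

\subsection{Proof of Theorem~\ref{thm:scores}}

The lower bound follows as in \eqref{eq:easy}. For the upper bound, let $\bar z_u=\E z_u(T)$. Since $\Phi(\beta)=K\beta^{1/K}$, it suffices to show that every $f\in[0,1]^n$ satisfies
\begin{equation}\label{eq:center}
\frac1n\sum_u|z_u(f)-\bar z_u|\le\frac\beta2+\Phi(\beta).
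\end{equation}

For $q\in[0,\frac12]$, let $S$ have independent coordinates, where $S_u$ equals $f_u$, $0$, $1$ with probabilities $1-2q$, $q$, $q$. Let $m_u^*(q)$, $m_u^0(q)$, $m_u^1(q)$ be the expectations of $z_u(a,S_{-u})$ for $a=f_u,0,1$. These are polynomials in $q$, and $m^0_u\le m^*_u\le m^1_u$ by monotonicity. Put $b=\frac1n\sum_u(m^1_u-m^0_u)$, so that $0\le b\le1$ and $b(\frac12)=\beta$.

For a real function $w$ of the action,
\[
\frac d{dq}\E w(S)=\sum_v\sum_{a\in\{0,1\}}\E\big[w(a,S_{-v})-w(f_v,S_{-v})\big].
\]
Apply this to the three means and weight them by the law of $S_u$. Using \eqref{eq:modulus} and then monotonicity,
\begin{align*}
\frac1n\sum_u\Big[(1-2q)|(m^*_u)'|+q|(m^0_u)'|+q|(m^1_u)'|\Big]
&\le\frac1n\sum_v\sum_{a\in\{0,1\}}\E\sum_{u\ne v}|z_u(a,S_{-v})-z_u(f_v,S_{-v})|\\
&\le\frac Kn\sum_v\sum_{a\in\{0,1\}}\E|z_v(a,S_{-v})-z_v(f_v,S_{-v})|=Kb.
\end{align*}

Choose signs $\sigma_u\in\{\pm1\}$ with $\sigma_u(z_u(f)-\bar z_u)\ge0$. Let $m$, $m_+$, $m_-$ be the averages over $u$ of $\sigma_um^*_u$, of $\max(\sigma_um^0_u,\sigma_um^1_u)$, and of $\min(\sigma_um^0_u,\sigma_um^1_u)$. Which term attains the maximum is determined by $\sigma_u$, so these are again polynomials. They satisfy
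\[
m\le m_+,\qquad b=m_+-m_-,\qquad(1-2q)|m'|+q|m_+'|+q|m_-'|\le Kb=\omega(b).
\]
Fix $\eps>0$, let $\Psi=\Phi(b+\eps)$ and $\rho=\Psi/\omega(b+\eps)\ge1$, and consider the potential
\[
F=(1-\phi^2)m+\phi^2m_++\phi\Psi.
\]
We have $1-\phi^2=(1-2q)\phi'$ and $\phi\le\phi^2+\phi=q\phi'$. Differentiate, drop the nonnegative term $2\phi\phi'(m_+-m)$, and apply Lemma~\ref{lem:phi}. Almost everywhere,
\[
F'\ge\phi'\Psi-\rho\big[(1-\phi^2)|m'|+(\phi^2+\phi)|m_+'|+\phi|m_-'|\big]\ge\phi'\big(\Psi-\rho\,\omega(b)\big)\ge0.
\]
Hence $m(0)=F(0)\le F(\frac12)=m_+(\frac12)+\Phi(\beta+\eps)$. Finally, $m(0)=\frac1n\sum_u\sigma_uz_u(f)$ and $m_+(\frac12)=\frac1n\sum_u\sigma_u\bar z_u+\beta/2$. Letting $\eps\to0$ proves \eqref{eq:center}. The last claim of the theorem follows from Proposition~\ref{prop:examples}.\qed

\subsection{Proof of Theorem~\ref{thm:personal}}

We can write $\beta=\frac2n\sum_u\E\langle2T_u-\one,\,z_u(T)-z_u(\fc)\rangle$. This is at most $2\,\E D(\fc,T)\le2\PP$, which gives the lower bound.

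For the upper bound, first fix a viewer $u$ and the scores $g_{-u}$ of all other viewers. By Assumption~\ref{ass:sub}, the map $a\mapsto z_u(a,g_{-u})$ is a market with substitutes whose participants are the $C$ items. Let $R_u$ be uniform on $\{0,1\}^C$. Theorem~\ref{thm:scores} with $K=1$, multiplied by $C$, gives
\begin{equation}\label{eq:within}
\|z_u(a,g_{-u})-z_u(a',g_{-u})\|_1\le6\,\E\langle2R_u-\one,\,z_u(R_u,g_{-u})\rangle\quad\text{for all }a,a'\in[0,1]^C.
\end{equation}

Now fix an action $f$ and take the noise path of Lemma~\ref{lem:path} with these $R_u$. At $q=1$ the action $S$ has the law of $T$. Define
\[
\gamma(q)=\frac6n\sum_u\E_q\langle2R_u-\one,\,y_u\rangle.
\]
Then $\gamma(1)=3\beta$, and $0\le b\le\gamma$ by \eqref{eq:within}. By \eqref{eq:russo} and \eqref{eq:budget}, $|\gamma'|\le6B\le6\,\omega(\gamma)/q$. Lemma~\ref{lem:phi} now shows that $|\frac d{dq}\log\Phi(\gamma+\eps)|\le6/q$ almost everywhere. Integrating from $q$ to $1$ and letting $\eps\to0$, we obtain
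\[
\Phi(\gamma(q))\le q^{-6}\Phi(3\beta),\qquad\text{and hence}\qquad B(q)\le q^{-7}\Phi(3\beta).
\]

Take $p=6/7$, so that $\phi(p)=6$ and $p^{-6}<2.53$. Let $J=\int_p^1B\,dq$. Then
\[
J\le\tfrac16(p^{-6}-1)\Phi(3\beta),\qquad b(p)\le\gamma(p)\le3\beta+6J,\qquad h(p)\le6p^{-6}\Phi(3\beta),
\]
where the last bound uses Lemma~\ref{lem:path}. Applying \eqref{eq:russo} to each coordinate of $y_u$ gives $\frac1n\sum_u\|\E_py_u-\E_1y_u\|_1\le J$. Since $\E_1y_u=\E z_u(T)$, the triangle inequality yields
\[
\frac1n\sum_u\|z_u(f)-\E z_u(T)\|_1\le h(p)+b(p)+J\le3\beta+\big(6\cdot2.53+\tfrac76\cdot1.53\big)\Phi(3\beta)\le3\beta+17\,\Phi(3\beta).
\]
Adding this bound for $f$ and for $\fc$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:samples}}

\paragraph{Upper bound.} For one test, the conditional mean of the statistic given $T$ is
\[
V(T)=\frac2n\sum_u(2T_u-1)\big(z_u(T)-\tfrac12\big),
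\]
and $\E V=\beta$. Flip $T_v$ and let $d$ be the direct effect on $v$. The term $u=v$ in the sum changes by $|z_v(1,T_{-v})+z_v(0,T_{-v})-1|\le1-d$, and the other terms change by at most $Kd$ in total. So $V$ has bounded differences $2K/n$, which gives $\E e^{\lambda(V-\beta)}\le e^{\lambda^2K^2/(2n)}$ for all real $\lambda$ \citep{McD89}. Given $T$, the observation noise contributes a further factor of at most $e^{\lambda^2/(2n)}$ by Hoeffding's lemma. Averaging over $N$ tests and using $K\ge1$,
\[
\Pr\big[|\widehat\beta-\beta|>\Delta\big]\le2\exp\Big(-\frac{nN\Delta^2}{4K^2}\Big)=\alpha.
\]
Theorem~\ref{thm:scores} gives $\beta/2\le\PP\le3K\beta^{1/K}$, and the interval follows. In particular, $\PP=0$ implies $\beta=0$, while $\PP\ge\eps$ implies $\beta\ge(\eps/(3K))^K$. For $\alpha=\frac14$ and the stated $nN$, this gap exceeds $2\Delta$.

\paragraph{Lower bound.} Rounding the scores turns a market with binary treatments into one with $\cF_u=[0,1]$, and preserves monotonicity, the multiplier, and the power. So we may use planted markets.

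Let $\tau=\frac14$, $q_0=8\eps/K$, and $r=K/n$. The hypotheses give $n\ge4$ and $r\le q_0\le\frac14$. Write $\tilde q$ for $q$ clipped to $[q_0,\frac14]$, and set
\[
G(q)=\frac14\Big(\frac{q_0+r}{\tilde q+r}\Big)^K,\qquad\beta=G(\tfrac14),\qquad X(q)=\frac\beta2+\frac K8(q_0-q)_+.
\]
Bernoulli's inequality gives $G(q+1/n)\ge G(q)\,\tilde q/(\tilde q+r)$. The left side of \eqref{eq:profile} equals $K/8$ on $(0,q_0)$, equals $KG(q)\,q/(q+r)$ on $(q_0,\frac14)$, and vanishes beyond. In each case it is at most $KG(q+1/n)$, so \eqref{eq:profile} holds. Also $|X|,|W|\le\frac14$, so outcomes lie in $[0,1]$. By Lemma~\ref{lem:plant}, every $z^g$ is monotone, has multiplier $K$, and has power at least $X(0)\ge\eps$. Moreover $\beta\le\frac14(8q_0)^K=\frac14(64\eps/K)^K$.

The constant market $z\equiv\frac12$ has zero power. Each Bernoulli observation from the reference market has Kullback--Leibler divergence at most $\beta^2$ from the corresponding observation in the constant market. By the chain rule and Pinsker's inequality, the two transcripts are within total variation distance $\beta\sqrt{nN/2}$. By Lemma~\ref{lem:plant}, a procedure that distinguishes the constant market from every $z^g$ with error probability at most $\frac14$ must therefore have
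\[
\beta\sqrt{nN/2}+2Ne^{-n/8}\ge\tfrac12.
\]
One of the two terms is at least $\frac14$. So either $nN\ge1/(8\beta^2)\ge2(K/(64\eps))^{2K}$, or $N\ge e^{n/8}/8$.\qed

\end{document}
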